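# A Complete Description of the Ramp-Up Polytope for Any Horizon and Any Start-Up Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single generator with time-invariant production limits, a start-up limit and a ramp-up limit, but with no ramp-down or shut-down limit. Damcı-Kurt, Küçükyavuz, Rajan and Atamtürk described the convex hull of its schedules over two periods and left longer horizons open. We give a complete linear description in the original variables for every number of periods $n$, every start-up limit, and all minimum up and down times. It consists of elementary constraints and two recursively defined classes of inequalities, not all of which define facets. The description can be separated exactly in $O(n^2)$ arithmetic operations. With unit minimum up and down times, it also yields the hull of the formulation without start-up variables and the hull of the ramp-down polytope. Finally, we give a class of facets in closed form, in which the ratio of two production coefficients can reach $2^{n-2}$ for integer data of size $O(n)$.

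**Keywords:** Ramping, unit commitment, convex hull, facets, separation

## 1 Introduction

Consider a generator whose output lies between $\ell$ and $u$ while it is on. Its output is at most $\bar u$ in a start-up period, and rises by at most $\delta$ between consecutive operating periods. Damcı-Kurt et al. (2016, Theorem 1) determine the convex hull of its schedules over two periods and pose the case of more periods as an open problem. This paper solves that problem.

Let $n\ge 2$ be the number of periods. We write $[a,b]$ for the set of integers from $a$ to $b$, and $a^+=\max\{0,a\}$. The variable $p_t$ is the output in period $t$, $x_t$ is the on/off status, and $s_t$, $t\ge2$, indicates a start-up. Put $s(k,t]=\sum_{i=k+1}^t s_i$. Given an integer minimum up time $L\ge0$ and minimum down time $M\ge1$, let $t^-=\max\{1,t-L\}$ and $t^\circ=\max\{1,t-M\}$. We denote by $\mathcal U$ the set of solutions of

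$$\ell x_t\le p_t,\qquad t\in[1,n]\tag{1a}$$
$$s_t\ge0,\quad s_t\ge x_t-x_{t-1},\qquad t\in[2,n]\tag{1b}$$
$$s(t^-,t]\le x_t,\qquad t\in[1,n]\tag{1c}$$
$$x_{t^\circ}+s(t^\circ,t]\le1,\qquad t\in[1,n]\tag{1d}$$
$$p_t\le ux_t,\qquad t\in[1,n]\tag{1e}$$
$$p_t-p_{t-1}\le\bar us_t+\delta x_{t-1},\qquad t\in[2,n]\tag{1f}$$
$$x\in\{0,1\}^n,\quad s\in\{0,1\}^{n-1},\quad p\in\mathbb R^n.\tag{1g}$$

For $L=M=1$, $conv(\mathcal U)$ is the *ramp-up polytope* of Damcı-Kurt et al. (2016). Constraints (1c) and (1d) are the minimum up and down time inequalities of Rajan and Takriti (2005). The value $L=0$ permits $s_t=1$ while the generator stays off. We use it to treat the formulation without start-up variables.

The data are the same in every period and satisfy the usual assumptions:

(A1) $0\le\ell\le\bar u\le u$,

(A2) $0<\delta\le u-\ell$.

In particular, we do not assume $\bar u\le\ell+\delta$.

### 1.1 Motivation

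Strong single-generator formulations are a basic ingredient of unit commitment models. Without ramping limits, the hull is known for minimum up and down times (Rajan and Takriti, 2005), also with start-up and shut-down limits (Gentile et al., 2017). With ramping limits in both directions, polynomial-size extended formulations are available (Knueven et al., 2018; Guan et al., 2018; Bacci et al., 2024). The interval formulations among them have $O(n^3)$ variables, and Knueven et al. derive cuts from theirs by linear programming.

Descriptions in the original variables are known for short horizons. Liu and Rajan (2015) treat the three-period ramp-up polytope, and Pan and Guan (2016) treat two and three periods with ramping in both directions. Tian et al. (2026) and Elgersma et al. (2026) give further two-period hulls, including hulls without start-up variables.

The closest result for general $n$ is due to Pan and Guan (2017, Theorem 3). Under the assumption $\ell<\bar u<\ell+\delta$, they state a description of $conv(\mathcal U)$ in which every inequality has at most two production variables, with coefficients $\pm1$. We do not use that result, and our proof covers its parameter range as well. Inequalities of that shape do not suffice when $\bar u>\ell+\delta$. Damcı-Kurt et al. (2016, Example 1) exhibit two four-period facets with three production variables and non-unit coefficients that belong to none of their classes. To our knowledge, no complete description for general $n$ has been given in this range.

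The difficulty can be seen by viewing a fractional point as a population of generators. If $\bar u\le\ell+\delta$, it is best to shut down the most recently started generators first. If $\bar u>\ell+\delta$, a newly started generator can overtake an older one, and the best choice depends on the production levels. We resolve this choice by showing that a relaxed system, which only bounds the shares of the population that stay on, is exact. Its additional variables can then be eliminated by making each as large as possible. This follows the idea behind the polyhedra with a least element studied by Cottle and Veinott (1972).

Section 2 presents the relaxed system, the new inequalities and the convex hull theorem. Section 3 gives an exact separation algorithm and a class of facets with exponentially large coefficients. Two longer proofs are in the appendices.

## 2 Multi-Period Ramp-Up Polytope

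We measure output above the minimum level. Put

$$q_t=p_t-\ell x_t,\qquad q_0=0,\qquad U=u-\ell,\qquad B=\bar u-\ell,\qquad K=\lceil U/\delta\rceil,$$

and

$$c_{1t}=U,\qquad c_{it}=\min\{U,B+(t-i)\delta\}\ \ (2\le i\le t),\qquad r_{kt}=\min\{U,(t-k)\delta\}\ \ (0\le k<t).$$

Thus $c_{it}$ is the largest value of $q_t$ for a generator whose current run began in period $i$. It is nonincreasing in $i$. For $k\ge1$, $r_{kt}$ is the largest value of $q_t-q_k$ for a generator that is on throughout $[k,t]$.

### 2.1 An Extended Formulation

For $1\le j\le t\le n$, introduce a variable $w_{jt}$ standing for the product $x_jx_{j+1}\cdots x_t$, and let $w_{0t}=0$. For each $t\in[1,n]$ consider

$$w_{jt}=x_t-s(j,t],\qquad j\in[t^-,t]\tag{2a}$$
$$w_{1t}\ge0,\qquad 0\le w_{jt}-w_{j-1,t}\le s_j,\qquad j\in[2,t]\tag{2b}$$
$$w_{jt}\le w_{j,t-1},\qquad j\in[1,t-1]\tag{2c}$$
$$q_t-q_k\le r_{kt}w_{kt}+\sum_{i=k+1}^tc_{it}(w_{it}-w_{i-1,t}),\qquad k\in[0,t-1].\tag{2d}$$

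**Proposition 1.** *A point $(p,x,s)$ belongs to $conv(\mathcal U)$ if and only if it satisfies* (1a)–(1d) *and there is a vector $w$ satisfying* (2).

*Proof.* See Appendix A. □

This formulation has $O(n^2)$ variables and constraints. The true products also satisfy $w_{jt}-w_{j-1,t}\le w_{j,t-1}-w_{j-1,t-1}$ for $j<t$. These inequalities are absent from (2), and their absence is what allows us to eliminate $w$.

### 2.2 Inequalities for the Multi-Period Ramp-Up Polytope

For $1\le k<e\le t\le n$, let

$$S_{ket}=\sum_{i=k+1}^{e-1}(c_{it}-c_{et})s_i.$$

For $1\le k\le t\le n$, we define two finite families $\mathcal W_{kt}$ and $\mathcal T_{kt}$ of linear forms in $(q,x,s)$, by induction on $t-k$. They consist of the forms given by the following rules.

- **(W1)** If $t-k\le L$, then $x_t-s(k,t]\in\mathcal W_{kt}$.
- **(W2)** If $k<t$, then $\mathcal W_{k+1,t}\cup\mathcal W_{k,t-1}\subseteq\mathcal W_{kt}$.
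- **(W3)** If $k<e\le t$, $c_{et}>r_{kt}$ and $T\in\mathcal T_{et}$, then
$$\frac{T+S_{ket}+q_k-q_t}{c_{et}-r_{kt}}\in\mathcal W_{kt}.$$
- **(T1)** $\mathcal T_{tt}=\{c_{tt}x_t\}$.
- **(T2)** If $k<e\le t$, $T\in\mathcal T_{et}$ and $W\in\mathcal W_{kt}$, then
$$T+S_{ket}+(c_{kt}-c_{et})W\in\mathcal T_{kt}.$$

A form in $\mathcal W_{kt}$ overestimates $w_{kt}$. A form in $\mathcal T_{kt}$ overestimates the capacity in period $t$, truncated at $c_{kt}$. Rules (T1) and (T2) extend the construction of the multi-period variable upper bound (VUB) inequalities of Damcı-Kurt et al. (2016).

The new ingredient is (W3), which reads a ramping inequality backwards: a steep rise from period $k$ to period $t$ limits the share that stayed on in between. Note that

$$c_{et}>r_{kt}\quad\Longrightarrow\quad r_{kt}=(t-k)\delta<U,\quad t-k<K,\quad (e-k)\delta<B.\tag{3}$$

Hence (W3) applies only when $\bar u>\ell+\delta$.

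The *nested VUB inequalities* are

$$q_t\le T\qquad\text{for } 1\le k\le t\le\min\{n,k+K\}\text{ with } c_{kt}=U,\text{ and } T\in\mathcal T_{kt}.\tag{4}$$

The *nested ramp-up inequalities* are

$$q_t-q_k\le T+S_{ket}+(r_{kt}-c_{et})V\tag{5}$$

for $1\le k<e\le t\le\min\{n,k+K\}$ and $T\in\mathcal T_{et}$, where

$$V\in\mathcal W_{kt}\ \text{ if } c_{et}\le r_{kt},\qquad V\in\{0,\ x_t-s(k,t]\}\ \text{ if } c_{et}>r_{kt}.$$

Each of these inequalities involves at most $K+1$ consecutive periods.

**Proposition 2.** *Inequalities* (4) *and* (5) *are valid for $conv(\mathcal U)$.*

*Proof.* Take a point of $conv(\mathcal U)$ and a vector $w$ as in Proposition 1. Put

$$m_{it}=w_{it}-w_{i-1,t},\qquad A_{kt}=\sum_{i=1}^t\min\{c_{kt},c_{it}\}\,m_{it}.$$

Since $c_{it}$ is nonincreasing in $i$, for $1\le k<e\le t$ and every real $\gamma$ we have the identity

$$\gamma w_{kt}+\sum_{i=k+1}^tc_{it}m_{it}=A_{et}+\sum_{i=k+1}^{e-1}(c_{it}-c_{et})m_{it}+(\gamma-c_{et})w_{kt}.\tag{6}$$

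Its left side is $A_{kt}$ for $\gamma=c_{kt}$, and is the right side of (2d) for $\gamma=r_{kt}$. Using $m_{it}\le s_i$, we obtain

$$A_{kt}\le A_{et}+S_{ket}+(c_{kt}-c_{et})w_{kt},\qquad q_t-q_k\le A_{et}+S_{ket}+(r_{kt}-c_{et})w_{kt}.\tag{7}$$

Induction on $t-k$ now gives $W\ge w_{kt}$ for $W\in\mathcal W_{kt}$ and $T\ge A_{kt}$ for $T\in\mathcal T_{kt}$. For (W1), (W2) and (T1), use (2a)–(2c). For (T2) and (W3), use the first and second inequality of (7), respectively.

If $c_{kt}=U$, then $A_{kt}=A_{1t}$, and $A_{1t}\ge q_t$ by (2d) with $k=0$. This proves (4). By (2a) and (2b), $w_{kt}\ge0$ and $w_{kt}\ge x_t-s(k,t]$. So (5) follows from the second inequality of (7) in both cases. □

For $n=2$ and $L=M=1$, the two classes contain

$$q_1\le Ux_1,\qquad q_2\le Ux_2-(U-B)s_2,\qquad q_2-q_1\le\delta x_2+(B-\delta)s_2.$$

Together with (1a)–(1d), these form the two-period description of Damcı-Kurt et al. (2016). The classes also contain the two facets that those authors list as lying outside their classes.

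**Example 1.** Let $n=4$, $u=7$, $\ell=1$, $\bar u=4$, $\delta=1$ and $L=M=1$, so that $U=6$ and $B=3$. Then $4x_3-s_3\in\mathcal T_{23}$. Rules (W3) and (W2) give

$$W=\tfrac12(4x_3-s_3+q_1-q_3)\in\mathcal W_{13}\subseteq\mathcal W_{14}.$$

Also $x_3-s_3\in\mathcal W_{24}$ and $4x_4-s_4\in\mathcal T_{34}$. Two applications of (T2) give $(4x_4-s_4)+(x_3-s_3)+W\in\mathcal T_{14}$. Twice the resulting inequality (4) is

$$p_3+2p_4-p_1\le10x_4-x_1+7x_3-3s_3-2s_4.$$

The other facet is derived in Section 3.2.

### 2.3 Convex Hull for the Multi-Period Ramp-Up Polytope

**Theorem 1.** *Under* (A1) *and* (A2)*, for all $n\ge2$, $L\ge0$ and $M\ge1$,*

$$conv(\mathcal U)=\{(p,x,s)\in\mathbb R^{3n-1}:\ \text{(1a)–(1d), (4), (5)}\}.$$

*Proof.* One inclusion is Proposition 2. For the other, fix a point satisfying (1a)–(1d), (4) and (5). We construct a solution $w$ of (2).

Let $\omega_{kt}$ and $\tau_{kt}$ be the smallest values taken at this point by the forms in $\mathcal W_{kt}$ and $\mathcal T_{kt}$, respectively. Then $\omega_{tt}=x_t$, $\tau_{tt}=c_{tt}x_t$, and

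$$\tau_{kt}=\min_{k<e\le t}\{\tau_{et}+S_{ket}+(c_{kt}-c_{et})\omega_{kt}\},\qquad k<t.\tag{8}$$

Moreover,

$$q_t-q_k\le\tau_{et}+S_{ket}+(r_{kt}-c_{et})\omega_{kt},\qquad 1\le k<e\le t\le k+K.\tag{9}$$

This follows from (5) if $c_{et}\le r_{kt}$, and from (W3) otherwise.

**Step 1.** *We have $\omega_{kt}\ge\underline\omega_{kt}$, where $\underline\omega_{kt}=(x_t-s(k,t])^+$.*

Use induction on $t-k$. The form in (W1) equals $\underline\omega_{kt}$, because it is nonnegative by (1b) and (1c). Constraints (1b) give $\underline\omega_{kt}\le\min\{\underline\omega_{k+1,t},\underline\omega_{k,t-1}\}$, which handles (W2). For a form $W$ from (W3), the bounds $W\ge0$ and $W\ge x_t-s(k,t]$ are rearrangements of (5), which applies by (3).

**Step 2.** *The vector*

$$w_{jt}=\min_{1\le k\le j}\{\omega_{kt}+s(k,j]\}$$

*satisfies* (2a)–(2c).

By Step 1, every term in the minimum is at least $x_t-s(j,t]$. For $j\ge t^-$, the term $k=j$ attains this value by (W1). This proves (2a).

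Next, $w_{1t}=\omega_{1t}\ge0$, and

$$w_{jt}=\min\{\omega_{jt},\ w_{j-1,t}+s_j\},\qquad j\ge2.\tag{10}$$

Since $w_{j-1,t}\le\omega_{j-1,t}\le\omega_{jt}$ by (W2), we obtain (2b). Finally, (2c) follows from $\omega_{kt}\le\omega_{k,t-1}$.

**Step 3.** *For $1\le h<t$, there is $e\in[h+1,t]$ such that*

$$(e-h-1)\delta\le B\qquad\text{and}\qquad\omega_{et}\le\omega_{ht}+s(h,e].\tag{11}$$

Use induction on $t$, and distinguish cases by the rule that gives the value $\omega_{ht}$.

*Case 1.* The value comes from (W1), or $\omega_{ht}=\omega_{h+1,t}$. Then $e=h+1$ works.

*Case 2.* We have $\omega_{ht}=\omega_{h,t-1}$. If $h=t-1$, then $e=t$ works by (1b). Otherwise, take the index $e$ given by induction for the pair $(h,t-1)$, and use $\omega_{et}\le\omega_{e,t-1}$.

*Case 3.* The value comes from (W3). Then $t-h<K$, and (9) with $k=h$ is tight for some $e$ with $c_{et}>r_{ht}$. Choose the largest such $e$. By (3), $(e-h)\delta<B$. If $e=t$, then (11) follows from Step 1.

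Otherwise, let $f>e$ attain the minimum in (8) for $\tau_{et}$. Subtract the tight inequality (9) for $(h,e)$ from inequality (9) for $(h,f)$. Using

$$S_{hft}=S_{het}+S_{eft}+(c_{et}-c_{ft})\,s(h,e],$$

we obtain

$$0\le(c_{et}-c_{ft})\big(\omega_{ht}+s(h,e]-\omega_{et}\big),$$

where the right side is the slack of (9) for $(h,f)$. If $c_{et}=c_{ft}$, this slack is zero and $c_{ft}>r_{ht}$, contrary to the choice of $e$. Hence $c_{et}>c_{ft}$, and (11) follows.

**Step 4.** *The vector $w$ satisfies* (2d).

Fix $t$, and define $m_{it}$ and $A_{kt}$ from $w$ as in the proof of Proposition 2. Call $j\in[1,t]$ *active* if $w_{jt}=\omega_{jt}$. Both $1$ and $t$ are active. By (10), $m_{jt}=s_j$ whenever $j$ is not active.

Consecutive active indices $h<e$ satisfy

$$(e-h-1)\delta\le B.\tag{12}$$

To see this, let $e'$ be the index given by Step 3 for $h$. If $e'<e$, then

$$w_{e't}=\omega_{ht}+s(h,e']\ge\omega_{e't},$$

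so $e'$ is active, a contradiction. Thus $e\le e'$, which gives (12).

For consecutive active indices $h<e$, identity (6) reads

$$A_{ht}=A_{et}+S_{het}+(c_{ht}-c_{et})\omega_{ht}.$$

Starting from $A_{tt}=\tau_{tt}$ and using (8), we conclude that $A_{ht}\ge\tau_{ht}$ for every active $h$. We now verify (2d) in three cases.

*Case 1: $k=0$.* Let $h$ be the last active index with $c_{ht}=U$. If $h<t$, the next active index $e$ has $B+(t-e)\delta<U$, so $(t-h-1)\delta<U$ by (12). In either case $t-h\le K$. Hence (4) gives $q_t\le\tau_{ht}\le A_{ht}=A_{1t}$, which is (2d) for $k=0$.

*Case 2: $k\ge1$ and $t-k>K$.* Here $r_{kt}=U$ and $c_{it}=U$ for all $i\le k$. The right side of (2d) is therefore $A_{1t}$, and (2d) follows from Case 1 and $q_k\ge0$.

*Case 3: $k\ge1$ and $t-k\le K$.* Let $e$ be the first active index after $k$. By (6), the right side of (2d) equals $A_{et}+S_{ket}+(r_{kt}-c_{et})w_{kt}$, which is at least

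$$\tau_{et}+S_{ket}+(r_{kt}-c_{et})w_{kt}.\tag{13}$$

If $k$ is active, then (13) is the right side of (9). If $k$ is not active, then (12) gives $(e-k)\delta\le B$, so $c_{et}\ge r_{kt}$. Since $w_{kt}\le\omega_{kt}$, expression (13) is then at least the right side of (9). Thus (2d) holds.

Proposition 1 now shows that the point lies in $conv(\mathcal U)$. □

The formulation without start-up variables is the set $\mathcal{UNS}$ of points $(p,x)\in\mathbb R^n\times\{0,1\}^n$ satisfying (1a), (1e) and

$$p_t-p_{t-1}\le\bar u-(\bar u-\delta)x_{t-1},\qquad t\in[2,n].$$

The next result extends Corollary 1 of Damcı-Kurt et al. (2016) from two periods to all horizons.

**Corollary 1.** *The polytope $conv(\mathcal{UNS})$ is described by* (1a)*, $0\le x_t\le1$ for $t\in[1,n]$, and inequalities* (4) *and* (5) *for $L=0$ with each $s_t$ replaced by $1-x_{t-1}$.*

*Proof.* Take $L=0$ and $M=1$. The equations $s_t=1-x_{t-1}$, $t\in[2,n]$, define a face of $conv(\mathcal U)$ by (1d). On this face, (1b)–(1d) reduce to $0\le x_t\le1$, and (1f) becomes the ramping constraint of $\mathcal{UNS}$. The face is therefore an affine copy of $conv(\mathcal{UNS})$, and Theorem 1 applies. □

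### 2.4 Ramp-Down Polytope

The ramp-down set $\mathcal D$ of Damcı-Kurt et al. (2016) has binary shut-down variables $z_t=x_{t-1}(1-x_t)$, $t\in[2,n]$. Its constraints on production are (1a), (1e) and $p_{t-1}-p_t\le\bar uz_t+\delta x_t$.

**Corollary 2.** *The polytope $conv(\mathcal D)$ is described by the system of Theorem 1 for $L=M=1$, with $p_t,x_t,s_t$ replaced by $p_{n+1-t},x_{n+1-t},z_{n+2-t}$.*

*Proof.* This permutation of coordinates maps $\mathcal U$ onto $\mathcal D$. □

## 3 Separation and Facets

### 3.1 Separation

Although the families $\mathcal W_{kt}$ and $\mathcal T_{kt}$ are large, separation needs only their minimum values.

**Proposition 3.** *Given $(p,x,s)\in\mathbb R^{3n-1}$, one can find a violated inequality among* (1a)–(1d)*,* (4) *and* (5)*, or conclude that the point lies in $conv(\mathcal U)$, using $O(n\min\{n,K\})$ arithmetic operations and comparisons.*

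*Proof.* Check (1a)–(1d) in $O(n)$ operations using prefix sums. Then process $t=1,\dots,n$ and, for each $t$, process $k=t,t-1,\dots,\max\{1,t-K\}$. For each pair we compute $\omega_{kt}$ and $\tau_{kt}$, and stop at the first violation. The values for $k=t$ are immediate, so let $k<t$.

Let $\xi^0$ be the smallest value supplied by (W1) and (W2). As in Step 1 above, $\xi^0\ge\underline\omega_{kt}$. Define the concave piecewise linear functions

$$\phi_k(\xi)=\min_{k<e\le t}\{\tau_{et}+S_{ket}-c_{et}\xi\},\qquad G(\xi)=\phi_k(\xi)+r_{kt}\xi-q_t+q_k.$$

The function $G$ is a minimum of lines with slopes $r_{kt}-c_{et}$. By (W3), $\omega_{kt}$ is the largest $\xi\le\xi^0$ at which all lines of negative slope are nonnegative.

Inequalities (5) for the pair $(k,t)$ hold exactly when $\omega_{kt}\ge\underline\omega_{kt}$ and the remaining lines are nonnegative at $\omega_{kt}$. This happens exactly when the set

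$$\{\xi\in\mathbb R:\ \underline\omega_{kt}\le\xi\le\xi^0,\ G(\xi)\ge0\}$$

is nonempty, and then $\omega_{kt}$ is its largest element. If the set is empty, evaluating the $t-k$ lines directly identifies a violated inequality (5), and we stop. Otherwise $\tau_{kt}=\phi_k(\omega_{kt})+c_{kt}\omega_{kt}$, and we check (4) if $c_{kt}=U$.

It remains to maintain $\phi_k$. We have

$$\phi_{k-1}(\xi)=c_{kt}s_k+\min\{\phi_k(\xi+s_k),\ \tau_{kt}-c_{kt}(\xi+s_k)\}.$$

The line $\tau_{kt}-c_{kt}\xi$ meets $\phi_k$ at $\omega_{kt}$, and its slope is at most every slope of $\phi_k$. So the update replaces the graph to the right of $\omega_{kt}$ by one ray and then translates the whole graph.

Store the pieces on a stack, with two global offsets for the translations. To find $\omega_{kt}$, scan the pieces from the right and discard those passed. Each value of $k$ adds one piece, so the work for each $t$ is $O(\min\{n,K\})$.

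To output a violated inequality, record the minimizing rule for each value. Each rule refers to at most two earlier forms. The sums $S_{ket}$ and $s(k,t]$ are expressed through partial sums of $s_i$ and $c_{it}s_i$. Propagating multipliers through these references in reverse order yields all coefficients within the same operation bound. □

For comparison, Damcı-Kurt et al. (2016) separate each of their exponential classes in $O(n^3)$ time.

### 3.2 Strength of the Inequalities

In this section $L=M=1$. Applying (W3) repeatedly for a fixed $t$ gives facets in closed form.

**Proposition 4.** *Let $b\ge1$ and $1\le k_0<k_1<\dots<k_b=t-1$, where $t\le n$. Suppose that $c_{k_0t}=U>c_{k_1t}$, and that $(k_{a+1}-k_a)\delta<B$ for $a\in[0,b-1]$. Put*

$$\mu_a=\prod_{j=a}^{b-1}\frac{c_{k_{j+1}t}-(t-k_j)\delta}{c_{k_jt}-(t-k_j)\delta},\qquad a\in[0,b].$$

*Then the chain inequality*

$$q_t-\sum_{a=0}^{b-1}(\mu_{a+1}-\mu_a)q_{k_a}\le(B+\delta)x_t-\delta s_t+\sum_{a=0}^{b-1}\mu_{a+1}S_{k_ak_{a+1}t}\tag{14}$$

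*is a positive multiple of an inequality* (4)*, and it defines a facet of the full-dimensional polytope $conv(\mathcal U)$.*

*Proof.* See Appendix B. □

For the data of Example 1, the chain $(1,2,3)$ with $t=4$ has $(\mu_0,\mu_1,\mu_2)=(4/9,2/3,1)$. It gives the second facet listed by Damcı-Kurt et al. (2016):

$$9p_4-2p_1-3p_2\le45x_4-2x_1-3x_2-9s_4.$$

**Corollary 3.** *Let $n\ge3$, $\ell=\delta=1$, $\bar u=3$ and $u=n+2$. Every linear description of $conv(\mathcal U)$ contains a positive multiple of*

$$2^{n-2}q_n-\sum_{k=1}^{n-2}2^{k-1}q_k\le2^{n-2}(3x_n-s_n).$$

*Proof.* Apply Proposition 4 with $t=n$ and the chain $(1,2,\dots,n-1)$. Every factor in $\mu_a$ equals $1/2$, and every sum $S_{k_ak_{a+1}t}$ is empty. □

Thus, once $\bar u>\ell+\delta$ is allowed, a complete description needs arbitrarily many production variables in one inequality, and exponentially large coefficients.

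## 4 Conclusion

We have described the ramp-up polytope in its original variables for every horizon, start-up limit and pair of minimum up and down times, and shown how to separate over it in quadratic time. The description contains redundant inequalities. Proposition 4 identifies one class of facets, and characterizing all facet-defining members of (4) and (5) is left open. Our results concern time-invariant data and ramping in one direction. When both directions are constrained, the inequalities remain valid, but we make no claim of completeness. We have not tested them computationally.

## References

Bacci, T., Frangioni, A., Gentile, C., and Tavlaridis-Gyparakis, K. (2024). New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints. *Operations Research*, doi:10.1287/opre.2023.2435.

Cottle, R. W. and Veinott, A. F., Jr. (1972). Polyhedral sets having a least element. *Mathematical Programming*, 3:238–249.

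Damcı-Kurt, P., Küçükyavuz, S., Rajan, D., and Atamtürk, A. (2016). A polyhedral study of production ramping. *Mathematical Programming*, 158:175–205.

Elgersma, M. B., Aardal, K. I., de Weerdt, M. M., and Morales-España, G. (2026). Tight formulations for unit commitment with different levels of details – Part I: Models and theoretical insights. arXiv:2607.07421.

Gentile, C., Morales-España, G., and Ramos, A. (2017). A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints. *EURO Journal on Computational Optimization*, 5:177–201.

Guan, Y., Pan, K., and Zhou, K. (2018). Polynomial time algorithms and extended formulations for unit commitment problems. *IISE Transactions*, 50:735–751.

Hoffman, A. J. (1963). On simple linear programming problems. *Proceedings of Symposia in Pure Mathematics*, 7:317–327.

Knueven, B., Ostrowski, J., and Wang, J. (2018). The ramping polytope and cut generation for the unit commitment problem. *INFORMS Journal on Computing*, 30:739–749.

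Liu, S. and Rajan, D. (2015). A study of three-period ramp-up polytope. Optimization Online.

Pan, K. and Guan, Y. (2016). A polyhedral study of the integrated minimum-up/-down time and ramping polytope. arXiv:1604.02184.

Pan, K. and Guan, Y. (2017). Convex hulls for the unit commitment polytope. arXiv:1701.08943.

Rajan, D. and Takriti, S. (2005). Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628.

Tian, B., Pan, K., and Li, C.-L. (2026). A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058.

## A Proof of the Extended Formulation

A *run* is an interval $I=[i,j]$ with $1\le i\le n$ and $i-1\le j\le n$. Empty runs $[i,i-1]$ are distinguished by their start $i$. Let $P_I$ be the set of $q\in\mathbb R^n$ that vanish outside $I$ and satisfy

$$0\le q_t\le c_{it}\quad(t\in I),\qquad q_t-q_{t-1}\le\delta\quad(i<t\le j).$$

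With $q_0=q_{n+1}=0$, define for $0\le k<t\le n+1$

$$d^I_{kt}=\begin{cases}r_{kt}&\text{if } t\in I\text{ and } k\ge i,\\ c_{it}&\text{if } t\in I\text{ and } k<i,\\ 0&\text{if } t\notin I.\end{cases}$$

Then $d^I_{kt}=\max\{q_t-q_k:q\in P_I\}$. The upper bound is immediate. For $t\in I$, it is attained by taking $q_h=(d^I_{kt}-(t-h)\delta)^+$ on $[i,t]$ and zero elsewhere. For $t\notin I$, it is attained by $q=0$.

For any array $d$, let

$$Q(d)=\{q\in\mathbb R^n:\ q_t-q_k\le d_{kt},\ \ 0\le k<t\le n+1\}.$$

The pairs $(0,t)$, $(t,n+1)$ and $(t-1,t)$ show that $Q(d^I)=P_I$. The first lemma uses the uncrossing argument for Monge transportation problems due to Hoffman (1963).

**Lemma 1.** *Let $\lambda\ge0$ and $d=\sum_I\lambda_Id^I$. Then*

$$d_{k't}+d_{kt'}\le d_{k't'}+d_{kt}\qquad\text{for } k'<k<t'<t,\tag{15}$$

*and $Q(d)=\sum_I\lambda_IP_I$.*

*Proof.* For (15), it suffices to show that $d^I_{k't}-d^I_{kt}$ is nonincreasing in $t$ for $t>k$. If $i>k$, this difference is zero. If $i\le k$, it is zero for $t>j$, and for $k<t\le j$ it equals

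$$\min\{U,\ d^I_{k'k}+(t-k)\delta\}-\min\{U,\ (t-k)\delta\}.$$

This quantity is nonnegative and nonincreasing in $t$, which proves (15).

Since the entries of $d^I$ are maxima over $P_I$, we also have $d_{kt}\le d_{kh}+d_{ht}$ for $k<h<t$. The set $Q(d)$ is bounded and contains the origin.

Fix $\pi\in\mathbb R^n$. By linear programming duality, $\max\{\pi q:q\in Q(d)\}$ is the minimum of $\sum d_{kt}\alpha_{kt}$ over flows $\alpha\ge0$ on the arcs $(k,t)$ with net inflow $\pi_h$ at each $h\in[1,n]$. By the triangle inequality, we may shortcut paths so that no such $h$ has both inflow and outflow. We may also adjust the flow on the zero-cost arc $(0,n+1)$ so that node $0$ sends exactly $\sum_h|\pi_h|$. This leaves a transportation problem whose supplies and demands depend only on $\pi$.

Among its optimal solutions, choose one that maximizes $\sum(t-k)^2\alpha_{kt}$. It does not use two arcs $(k',t')$ and $(k,t)$ with $k'<k<t'<t$. Otherwise, moving flow to $(k',t)$ and $(k,t')$ would preserve optimality by (15) and increase that sum.

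There is only one solution without such crossings. Indeed, taking the demand nodes in increasing order, each must draw from the latest earlier nodes that still have supply. Call this solution $\alpha^\pi$. It does not depend on $\lambda$, so

$$\max_{q\in Q(d)}\pi q=\sum_{k<t}\alpha^\pi_{kt}d_{kt}=\sum_I\lambda_I\max_{q\in P_I}\pi q.$$

The two polytopes have the same support function and are therefore equal. □

A run $[i,j]$ is *admissible for horizon $t$* if either $i=1\le j\le t$, or $2\le i\le t$ and $\min\{t,i+L-1\}\le j\le t$. Given $(q,x,s)$, a *$t$-plan* assigns weights $\lambda_{ij}\ge0$ to these runs so that

$$\sum_{I\ni h}\lambda_I=x_h\quad(h\in[1,t]),\qquad\sum_j\lambda_{ij}=s_i\quad(i\in[2,t]).$$

Its *slacks* are

$$\sigma_{kh}=\sum_I\lambda_Id^I_{kh}-q_h+q_k,\qquad0\le k<h\le t.$$

We also put $y_j=\sum_{i\le j}\lambda_{it}$ for $j\in[0,t]$.

**Lemma 2.** *Suppose that* (1a)–(1d) *and* (2) *hold. For every $t\in[1,n]$, there is a $t$-plan with nonnegative slacks and with $y_j\ge w_{jt}$ for all $j\in[1,t]$.*

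*Proof.* For $t=1$, take $\lambda_{11}=x_1$ and use (2a) and (2d). Let $t\ge2$, and take such a plan for $t-1$, with partial sums $y'_j$. We first extend it and then repair it.

*Extension.* Temporarily add the empty run $[t,t-1]$ with weight $s_t$. The runs ending at $t-1$ then have total weight $x_{t-1}+s_t\ge x_t$. By admissibility, they include all runs that start after $t^-$, and those have total weight $s(t^-,t]\le x_t$.

Prolong all runs that start after $t^-$ to period $t$. From the other runs ending at $t-1$, prolong a total weight $x_t-s(t^-,t]$, taking earlier starts first. Every run left ending at $t-1$ starts no later than $t^-$, so it is admissible for horizon $t$.

We obtain a $t$-plan whose slacks $\sigma_{kh}$ with $h<t$ are unchanged. For $j\ge t^-$, it has $y_j=x_t-s(j,t]=w_{jt}$. For $j<t^-$, it has $y_j=\min\{y'_j,w_{t^-t}\}$, which is at least $w_{jt}$ by (2b) and (2c).

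*Repair.* Consider all $t$-plans with $\sigma_{kh}\ge0$ for $h<t$ and $y_j\ge w_{jt}$ for all $j$. They form a nonempty compact set. Choose one that minimizes $\sum_jy_j$. Suppose that some $\sigma_{kt}$ is negative, and take the smallest such $k$.

Put $m_i=w_{it}-w_{i-1,t}$. Let $a_i=r_{kt}$ for $i\le k$, and $a_i=c_{it}$ for $i>k$. By (2d),

$$\sum_ia_i\lambda_{it}<q_t-q_k\le\sum_ia_im_i.\tag{16}$$

The sequence $\Delta_j=y_j-w_{jt}$ is nonnegative, with $\Delta_0=\Delta_t=0$ and $\Delta_i-\Delta_{i-1}=\lambda_{it}-m_i$. Decompose it as a positive combination of indicators of the maximal intervals $[h,i-1]$ of its level sets $\{j:\Delta_j>\theta\}$, $\theta\ge0$. Each such interval satisfies

$$\lambda_{ht}>m_h\ge0,\qquad\lambda_{it}<m_i\le s_i,\qquad\Delta_j>0\ \ (j\in[h,i-1]).\tag{17}$$

The sum $\sum_ia_i(\lambda_{it}-m_i)$ is the same combination of the differences $a_h-a_i$. By (16), some interval has $a_h<a_i$. Since $a$ is constant up to $k$ and nonincreasing after $k$, this forces $h\le k<i$ and $c_{it}>r_{kt}$. Hence $(i-k)\delta<B$ by (3).

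By (17), there is $j<t$ with $\lambda_{ij}>0$. Move a small weight $\epsilon>0$ from each of $[h,t]$ and $[i,j]$ to each of $[h,j]$ and $[i,t]$. The new runs are admissible, and the result is again a $t$-plan. The partial sums $y_h,\dots,y_{i-1}$ decrease by $\epsilon$ and the others are unchanged. So they still dominate $w_{\cdot t}$, by (17).

Consider a slack $\sigma_{k't'}$ with $t'<t$. It is unchanged if $t'\le j$. If $j<t'<t$, then $t'\ge i>k$, and the slack changes by $\epsilon\big(d^{[i,t]}_{k't'}-d^{[h,t]}_{k't'}\big)$. There are three cases.

1. If $k'\ge i$, the change is zero.
2. If $k\le k'<i$, the change is $\epsilon(c_{it'}-r_{k't'})$. This is nonnegative because $(i-k')\delta<B$.
3. If $k'<k$, then before the move, (15) and the choice of $k$ give
$$\sigma_{k't'}\ge\sigma_{k't}+\sigma_{kt'}-\sigma_{kt}>0.$$
So this slack remains nonnegative for small $\epsilon$.

The new plan belongs to the same compact set and has a smaller value of $\sum_jy_j$, a contradiction. Hence all slacks are nonnegative. □

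**Proof of Proposition 1.**

*Necessity.* At a point of $\mathcal U$, set $w_{jt}=x_j\cdots x_t$. Constraints (1b) and (1d) imply $x_h-x_{h-1}\le s_h\le1-x_{h-1}$.

If $x_t=0$, then (2a)–(2d) for this $t$ follow from (1a)–(1c) and (1e). If $x_t=1$, let $i$ be the first period of the current run. Then $w_{jt}=1$ exactly when $j\ge i$. Also $s_i=1$ if $i\ge2$, and $s(i,t]=0$. Together with (1c), this gives (2a)–(2c). The right side of (2d) is $d^{[i,t]}_{kt}$, so (2d) holds as well. Convex combinations preserve all these linear constraints.

*Sufficiency.* Lemma 2 gives an $n$-plan $\lambda$ with nonnegative slacks. Since $q\ge0$ by (1a), Lemma 1 gives points $q^I\in P_I$ with $q=\sum_I\lambda_Iq^I$.

We finish with the interval packing argument of Knueven et al. (2018). Enlarge each admissible run $[i,j]$ to the nonempty interval $[i,j+M]\cap[1,n]$. An enlarged run contains $t$ exactly when the original run contains $t^\circ$ or starts in $[t^\circ+1,t]$. The total weight covering $t$ is therefore $x_{t^\circ}+s(t^\circ,t]$, which is at most one by (1d).

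Interval matrices are totally unimodular. Hence $\lambda$ is a convex combination of incidence vectors of sets of admissible runs whose enlargements are disjoint. Each such set defines a point of $\mathcal U$, with $q$-part equal to the sum of the corresponding vectors $q^I$. The same convex combination of these points is $(p,x,s)$. □

## B Facet Proof for the Chain Inequalities

**Proof of Proposition 4.** Write $S_a=S_{k_ak_{a+1}t}$ and $r_a=(t-k_a)\delta$. The hypotheses give $r_a<c_{k_{a+1}t}<U$ for $a<b$. Hence $r_a=r_{k_at}$, $t-k_0\le K$, and all $\mu_a$ are positive.

Start with $T_b=(B+\delta)x_t-\delta s_t\in\mathcal T_{t-1,t}$. For $a=b-1,\dots,0$, rules (W3) and (T2) give

$$W_a=\frac{T_{a+1}+S_a+q_{k_a}-q_t}{c_{k_{a+1}t}-r_a},\qquad T_a=T_{a+1}+S_a+(c_{k_at}-c_{k_{a+1}t})W_a\in\mathcal T_{k_at}.$$

Eliminating $W_a$ yields

$$\mu_a(T_a-q_t)=\mu_{a+1}(T_{a+1}-q_t+S_a)+(\mu_{a+1}-\mu_a)q_{k_a}.$$

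Summing over $a$ shows that (14) is the inequality $\mu_0(T_0-q_t)\ge0$, a positive multiple of an inequality (4).

For $i\le t\le j$, let $z^{ij}\in\mathcal U$ have the single run $[i,j]$, with $q_h=(c_{it}-(t-h)\delta)^+$ on $[i,t]$ and zero elsewhere. We claim that $T_a=\min\{c_{k_at},c_{it}\}$ at this point. This is clear for $a=b$. Suppose that it holds for $a+1$.

- If $i\le k_a$, then $T_{a+1}+S_a=c_{k_{a+1}t}$ and $q_t-q_{k_a}=r_a$. So $W_a=1$ and $T_a=c_{k_at}$.
- If $i>k_a$, then $T_{a+1}+S_a=c_{it}=q_t$ and $q_{k_a}=0$. So $W_a=0$ and $T_a=c_{it}$.

This proves the claim. In particular, $T_0=c_{it}=q_t$, so (14) is tight at every $z^{ij}$.

Now suppose that $\pi q+\beta x+\gamma s=\pi_0$ holds at all points of $\mathcal U$ where (14) is tight. The origin gives $\pi_0=0$. After subtracting a multiple of the equation of (14), we may assume $\pi_t=0$. We show that all remaining coefficients vanish. Every point used below has a single run and is tight for (14).

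1. The runs $[1,j]$ with $j<t$ and $q=0$ give $\beta_j=0$ for $j<t$.
2. The runs $[k_a,k_a]$ with $q=0$ give $\gamma_{k_a}=0$ whenever $k_a\ge2$.
3. Let $h\notin\{k_0,\dots,k_{b-1},t\}$. Use the run $[1,t-1]$ if $h<t$, and $[t+1,n]$ if $h>t$. Compare $q=0$ with the point where only $q_h=\epsilon>0$, which is feasible for small $\epsilon$ because $B>0$. This gives $\pi_h=0$.
4. The points $z^{t-1,j}$, $j\in[t,n]$, now give $\beta_j=0$ for $j\ge t$.
5. At $z^{k_at}$, we have $q_{k_a}=c_{k_at}-r_a>0$. Taking $a=b-1,\dots,0$ in turn gives $\pi_{k_a}=0$.
6. The points $z^{it}$ for $2\le i\le t$, and the runs $[i,i]$ with $q=0$ for $i>t$, give $\gamma=0$.

The tight points therefore span a hyperplane. The single run $[t,t]$ with $q=0$ has slack $B>0$ in (14). Hence $conv(\mathcal U)$ is full-dimensional and (14) defines a facet. □
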